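# Full Law Identification from Partial Follow-Up in Graphical Models of Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Missing entries can often be recovered, but only a few from any one subject. Nabi, Bhattacharya and Shpitser (2020) showed that the full law of a missing data graph is identified without recovering anything exactly when the graph has no colluding path. We ask which entries, and how many per record, must be recovered when this criterion fails. We introduce *colluding trees*, whose leaves mark entries that have to be recovered together. Covering every colluding tree is necessary for identification in all graphs. It is also sufficient in hidden variable graphs without self-censoring paths, and in longitudinal DAGs with arbitrary self-censoring. In every DAG, and in every hidden variable graph whose confounded indicators are childless, colluding trees determine the required number of entries to within one. We bound this number in all remaining graphs, show that the extra term in the bound cannot be dropped, and prove that computing the number is NP-hard.

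## 1. Introduction

When data are missing not at random, their distribution can be learned only by making assumptions or by collecting more data. Graphical models are a convenient way to state the assumptions (Mohan et al., 2013). Bhattacharya et al. (2019) found two structures that prevent identification of the full law, the self-censoring edge and the colluder. Nabi et al. (2020) proved that these and their hidden variable analogues, the colluding paths, are the only obstructions. They also showed that every identified graphical model lies inside the itemwise conditionally independent nonresponse (ICIN) model of Shpitser (2016) and Sadinle and Reiter (2017).

Several remedies are known for graphs that fail this criterion. Rank or completeness conditions restore identification for some of them (Li et al., 2023; Tikka and Karvanen, 2024). Known population margins identify additive nonignorable models (Hirano et al., 2001; Sadinle and Reiter, 2019). The classical remedy is double sampling, in which some incomplete records are completed (Hansen and Hurwitz, 1946; Glynn et al., 1993).

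Completing a record may mean many repeated tests or sensitive questions. Split questionnaires limit such a burden by asking each subject only some items (Raghunathan and Grizzle, 1995). To our knowledge, there is no graphical theory of when a follow-up of this kind identifies the full law. Individual instances can be submitted to a general search procedure (Tikka et al., 2021), but identification from arbitrary data sources has no known complete characterization (Karvanen, 2026).

We give such a theory. For every follow-up design we construct a saturated, identified extension of the ICIN model and determine which graphical models it contains. We then give a sound and complete criterion on designs for two large classes of graphs. With no follow-up, it reduces to the absence of colluding paths. Finally, we study the smallest number of entries per record that must be recovered. This number is often one or two, however many variables there are and even if every variable causes its own missingness.

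## 2. Preliminaries

An acyclic directed mixed graph (ADMG) $\mathcal G$ on vertices $V$ has directed and bidirected edges and no directed cycle. Vertices joined by a bidirected edge are *siblings*. The components of the bidirected part are the *districts*. For $D\subseteq V$ we write $D^+=D\cup\mathrm{pa}(D)$. A set $A$ is *ancestral* if $A^+=A$, and $\mathcal G_A$ denotes the induced subgraph.

All variables in $V$ have finite state spaces. The model $\mathcal M(\mathcal G)$ consists of the strictly positive laws on $V$ that are margins of a hidden variable DAG model with latent projection $\mathcal G$. For such a law and any ancestral set $A$,

$$p(v_A)=\prod_{D\text{ a district of }\mathcal G_A}f_D(v_{D^+}) \tag{1}$$

with positive functions $f_D$ (Tian and Pearl, 2002; Richardson et al., 2023). Our results also hold for the positive laws of the nested Markov model. That model contains $\mathcal M(\mathcal G)$ and satisfies every constraint that we use.

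## 3. Missing Data Models with Follow-Up

Let $O$ be the fully observed variables, $X^{(1)}_1,\dots,X^{(1)}_K$ the potentially missing ones, and $R_1,\dots,R_K$ their indicators. The proxy $X_i$ equals $X_i^{(1)}$ if $R_i=1$ and "?" otherwise. A *missing data ADMG* has vertices $V=O\cup X^{(1)}\cup R$ and no directed edge from $R$ to $O\cup X^{(1)}$. We omit the proxies from the graph, so they never count as children. The *full law* is the law of $V$.

A *colluding path* is a path between some $X_i^{(1)}$ and $R_i$ on which every intermediate vertex is a collider. We call it a *self-censoring path* if it has an arrowhead at $R_i$. In a DAG, the colluding paths are the self-censoring edges $X_i^{(1)}\to R_i$ and the colluders $X_i^{(1)}\to R_k\leftarrow R_i$.

Write $w=(o,x)$ for a value of $(O,X^{(1)})$. For a *pattern* $M\subseteq\{1,\dots,K\}$, put

$$p_M(w)=p(w,\ R_i=0\text{ for }i\in M,\ R_i=1\text{ for }i\notin M).$$

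### 3.1 Identification from a Follow-Up Design

A *design* $\mathcal T$ is a nonempty family of subsets of $\{1,\dots,K\}$ that is closed under taking subsets. For each record the analyst draws $T\in\mathcal T$ at random and recovers the missing entries in $T$. We assume that recovery succeeds and returns the true values. The *follow-up law* is the collection of laws of $(O,R,X,X^{(1)}_T)$ for $T\in\mathcal T$.

A design *identifies the full law* if, for all finite state spaces, distinct laws in $\mathcal M(\mathcal G)$ have distinct follow-up laws. Let $\mathcal T_s$ consist of all sets of size at most $s$. The **follow-up number** $\kappa(\mathcal G)$ is the least $s$ for which $\mathcal T_s$ identifies the full law. Nabi et al. (2020) characterized the graphs with $\kappa=0$.

**Remark 1.** Let $L_M$ be the span of the functions of $w$ that, for some $T\in\mathcal T$, do not depend on $x_{M\setminus T}$. The follow-up law lists the sums of $p_M$ over $x_{M\setminus T}$. Hence $p$ and $q$ have the same follow-up law if and only if

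$$\sum_w\{p_M(w)-q_M(w)\}\,g(w)=0\quad\text{for all }M\text{ and all }g\in L_M .$$

**Remark 2.** Adaptivity cannot lower $\kappa$. Suppose a protocol recovers at most $s$ entries of a record, choosing each in the light of what it has seen. The probability of any outcome is then a known factor times an entry of the follow-up law of $\mathcal T_s$.

Section 4 gives examples, Section 5 treats DAGs, and Section 6 treats hidden variables. Proofs are in the Appendix.

## 4. Follow-Up in Four Scenarios

**Setup.** An investigator has drawn a graph with colluding paths. She can return to some subjects and wants to ask each of them as little as possible. The answers below follow from the later sections.

**Scenario 1.** Every variable may affect every indicator, including its own, and there are no edges between indicators or hidden causes of them. Every item is self-censored. Nevertheless, one recovered entry per record suffices for any $K$.

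**Scenario 2.** In a panel with $K>m\ge1$ waves, response at each wave depends on the current value and on the values and indicators of the previous $m$ waves. Exactly $m$ entries are needed. The self-censoring adds nothing to this number.

**Scenario 3.** She adds hidden common causes of the indicators to Scenario 1, with $K\ge3$. If they form a chain $R_1\leftrightarrow\cdots\leftrightarrow R_K$, she needs two entries per record. If they form a star, she needs $K-1$. The two graphs have the same districts and the same number of edges, and in both every item has a colluding path. The answer therefore depends on how the paths fit together.

**Scenario 4.** She adopts the last smoking and bronchitis model of Nabi et al. (2020, Scenario 4), in which all three items have colluding paths. One entry per record suffices. The proof, in Appendix B, uses a Verma constraint. Such constraints are never needed for full law identification without follow-up.

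## 5. Full Law Identification in DAGs

For a positive law, define

$$\lambda_M=\sum_{N\subseteq M}(-1)^{|M\setminus N|}\log p_N,\qquad\text{so that}\qquad\log p_M=\sum_{N\subseteq M}\lambda_N .$$

For $M\neq\emptyset$, these are the logarithms of the odds, odds ratios and higher interactions of the indicators used by Nabi et al. (2020), following Chen (2007). The ICIN model requires that $\lambda_M$ not depend on $x_M$. We let $\mathcal I(\mathcal T)$ be the set of positive laws with $\lambda_M\in L_M$ for all $M$. Thus $\mathcal I(\mathcal T_0)$ is the ICIN model, and in $\mathcal I(\mathcal T_1)$ each $\lambda_M$ is additive in the missing values.

**Theorem 1.** *For every design $\mathcal T$ and every positive law $p^\circ$, exactly one law in $\mathcal I(\mathcal T)$ has the same follow-up law as $p^\circ$. It is computed from that follow-up law, in order of increasing $|M|$, by*

$$\lambda_M=\arg\min_{f\in L_M}\ \sum_w\Big[\exp\Big\{f(w)+\sum_{N\subsetneq M}\lambda_N(w)\Big\}-p^\circ_M(w)f(w)\Big]. \tag{2}$$

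For $\mathcal T_0$ this is the recursion of Sadinle and Reiter (2017); see also Phung et al. (2025). Each step fits a log-linear model to given margins (Birch, 1963; Csiszár, 1975). Hirano et al. (2001) and Sadinle and Reiter (2019) use related projections to fit population margins.

For a DAG, let $C_k=\{j:X_j^{(1)}\to R_k\leftarrow R_j\}$ be the set of colluders at $R_k$. Let $\bar C_k=C_k\cup\{k\}$ if $X_k^{(1)}\to R_k$, and $\bar C_k=C_k$ otherwise. Call the DAG *longitudinal* if the items can be ordered so that $\mathrm{pa}(R_k)\subseteq O\cup X^{(1)}_{\le k}\cup R_{<k}$ for all $k$. Our criterion is

$$C_k\in\mathcal T\text{ for every }k,\qquad\{k\}\in\mathcal T\text{ whenever }X_k^{(1)}\to R_k. \tag{3}$$

**Theorem 2.** *Let $\mathcal G$ be a missing data DAG.*

1. *Condition (3) is necessary for $\mathcal T$ to identify the full law.*
2. *It is also sufficient if $\mathcal G$ is longitudinal, or if $C_k=\emptyset$ for every self-censored item $k$.*
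3. *In every DAG it suffices that $\bar C_k\in\mathcal T$ for all $k$. Hence $c\le\kappa(\mathcal G)\le c+1$, where $c=\max_k|C_k|$.*

Without follow-up, self-censoring edges and colluders are equally fatal. With follow-up, all the self-censoring edges of a DAG together cost at most one entry per record. Colluders cost one entry each when they meet at the same indicator.

## 6. Full Law Identification in the Presence of Unmeasured Confounders

For a district $D$, let $\mathrm{col}(D)=\{i:X_i^{(1)}\in D^+\text{ and }R_i\in D^+\}$. These sets determine when the functional (2), which makes no reference to the graph, returns the true full law.

**Lemma 1.** *We have $\mathcal M(\mathcal G)\subseteq\mathcal I(\mathcal T)$ for all finite state spaces if and only if $\mathrm{col}(D)\in\mathcal T$ for every district $D$. In that case the full law is identified by (2).*

Without follow-up, lying in the saturated model is also necessary for identification. With follow-up it is not. For the chain in Scenario 3, Lemma 1 asks for all $K$ entries although two suffice. A finer structure is needed.

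A *collider tree* is a subgraph of $\mathcal G$ that is a tree, has at least one edge, and in which each edge has an arrowhead at every endpoint that is not a leaf. It is a **colluding tree for** a nonempty set $T$ if, for every $i\in T$, it contains $X_i^{(1)}$ and has $R_i$ as a leaf. We then call $T$ a *colluding set*. A singleton is a colluding set exactly when its item has a colluding path.

**Lemma 2.** *If some colluding set is not in $\mathcal T$, then $\mathcal T$ does not identify the full law.*

**Theorem 3.** *Let $\mathcal G$ be a missing data ADMG without self-censoring paths. A design identifies the full law if and only if it contains every colluding set. The identifying functional is then (2).*

We now allow self-censoring paths. Let $\ell(\mathcal G)$ be the largest size of a colluding set. Let $b(\mathcal G)$ be the maximum, over districts $D$ with at least two vertices, of the number of $i\in\mathrm{col}(D)$ such that $R_i$ lies in $D$ and has a child. Empty maxima are zero.

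**Theorem 4.** *Every missing data ADMG satisfies*

$$\ell(\mathcal G)\le\kappa(\mathcal G)\le\ell(\mathcal G)+b(\mathcal G)+1 .$$

*In particular, if no indicator has both a sibling and a child, then $\kappa(\mathcal G)$ equals $\ell(\mathcal G)$ or $\ell(\mathcal G)+1$.*

The last statement covers every DAG. It also covers every graph without directed edges between indicators, whatever its confounding.

Our final result shows that both extra terms are needed and that $\kappa$ is hard to compute. For a connected undirected graph $H$ on $K\ge3$ vertices, let $\mathcal G_H$ consist of a complete DAG on $X^{(1)}$, all edges $X_j^{(1)}\to R_i$, and an edge $R_i\leftrightarrow R_j$ for each edge $ij$ of $H$.

**Theorem 5.**

1. *For every $K\ge2$ there is a DAG with $\ell=K-1$ and $\kappa=K$.*
2. *For every $n\ge2$ there is an ADMG with $\ell=1$, $b=n$ and $\kappa\ge n$.*
3. *The number $\ell(\mathcal G_H)$ is the largest number of leaves in a spanning tree of $H$. If $H$ is a tree, then $\kappa(\mathcal G_H)$ is its number of leaves.*
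4. *Computing $\kappa$ is NP-hard, even for the graphs $\mathcal G_H$.*

Kranakis et al. (1997) found a similar link between spanning trees with many leaves and the VC dimension of connected vertex sets.

## 7. Conclusion

Colluding paths decide whether follow-up is needed, and colluding trees measure how much. We obtained complete criteria for graphs without self-censoring paths and for longitudinal DAGs. We determined the follow-up number to within one whenever confounded indicators are childless.

We have not determined which of the two values occurs in a general DAG. Our results also assume finite state spaces, positivity and successful recovery. Relaxing these assumptions, and choosing the most efficient among the identifying designs, are left to future work.

## Appendix

Appendix A develops three tools, Appendix B treats Scenario 4, and Appendix C proves the results of Sections 5 and 6.

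## A. Tools

### Signs

Suppose $A=V\setminus R_N$ is ancestral, and let $p^A$ be the margin of $p\in\mathcal M(\mathcal G)$ on $A$. For a pattern $M'$ disjoint from $N$, substitute (1) into the definition of $\lambda_{M'}$. The alternating sum cancels every factor that omits some $R_i$ with $i\in M'$. Therefore

$$\lambda_{M'}(p^A)=\sum_{D:\ R_{M'}\subseteq D^+}g_D(w), \tag{4}$$

where $D$ ranges over districts of $\mathcal G_A$, and $g_D$ depends only on the coordinates of $w$ in $D^+$.

**Lemma 3.** *Let $p,q\in\mathcal M(\mathcal G)$ have the same follow-up law and agree on every pattern properly contained in $M$. Let $N\subsetneq M$ be such that $A=V\setminus R_N$ is ancestral. Call a district $D$ of $\mathcal G_A$ relevant if $R_{M\setminus N}\subseteq D^+$, and put $J_D=\{j\in M:X_j^{(1)}\in D^+\}$. If $J_D\in\mathcal T$ for every relevant $D$, then $p_M=q_M$. In particular, this holds if no district is relevant.*

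*Proof.* Let $\Delta=p_M-q_M$. For $M'\subseteq M\setminus N$ we have $p^A_{M'}=\sum_{N'\subseteq N}p_{M'\cup N'}$. So $p^A$ and $q^A$ agree on the proper subsets of $M\setminus N$, and differ by $\Delta$ on $M\setminus N$. Hence

$$g=\log\frac{p^A_{M\setminus N}}{q^A_{M\setminus N}}=\lambda_{M\setminus N}(p^A)-\lambda_{M\setminus N}(q^A)$$

has the same sign as $\Delta$ at every $w$. By (4), $g$ is a sum over relevant districts of functions that depend on $x_M$ only through $x_{J_D}$. Thus $g\in L_M$, and Remark 1 gives $\sum_w g(w)\Delta(w)=0$. Each term is positive unless $\Delta(w)=0$, so $\Delta=0$. ∎

### Trees

**Lemma 4.** *Let $B$ be a nonempty set that is connected by its bidirected edges. Let $T\ne\emptyset$ be such that, for each $j\in T$, we have $X_j^{(1)}\in B^+$, and $R_j$ lies outside $B$ and is a parent or sibling of a vertex of $B$. Then $T$ is a colluding set.*

*Proof.* Take a bidirected spanning tree of $B$. For $j\in T$, attach $R_j$, and also $X_j^{(1)}$ if it is outside $B$, by one edge with an arrowhead in $B$. All attached vertices are leaves, and every edge has an arrowhead at each of its endpoints in $B$. ∎

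### Parity laws

The next construction adapts the parity arguments of Shpitser and Pearl (2006) and Evans (2018). Take all variables binary, and let $\sigma_a\in\{-1,1\}$ encode the value of vertex $a$.

**Lemma 5.** *Consider a collider tree and a possibly empty set $R_T$ of its leaves. Suppose the set $S$ of its other vertices is nonempty. For $|t|<1$, the law*

$$p_t=2^{-|V|}\Big(1+t\,\mathbb 1\{R_T=0\}\prod_{a\in S}\sigma_a\Big) \tag{5}$$

*belongs to $\mathcal M(\mathcal G)$.*

*Proof.* Make the vertices outside the tree independent and uniform, and let edges outside the tree have no effect. If the tree is a single edge, any law of its two endpoints can be generated.

Otherwise, let $B$ be the set of non-leaves. The tree edges within $B$ are bidirected and connect $B$. Put an independent uniform sign $U_e$ on each tree edge $e$, and give each leaf the sign of its edge. For a bidirected edge, $U_e$ is a hidden parent of both endpoints. A directed edge points from a leaf into $B$, and then $U_e$ is simply the value of that leaf.

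Let $h_e=\mathbb 1\{R_i=0\}$ if $e$ ends at a leaf $R_i$ with $i\in T$, and let $h_e=U_e$ otherwise. Choose numbers $t_a\in(-1,1)$ with $\prod_{a\in B}t_a=t$. Given the signs $U_e$, draw the vertices $a\in B$ independently with probabilities

$$\tfrac12\Big(1+t_a\sigma_a\prod_{e\ni a}h_e\Big).$$

Expand the product of these factors over $a\in B$, and average over the signs of the edges within $B$. A term indexed by a nonempty proper subset of $B$ contains one of these signs exactly once, so it averages to zero. The empty and full terms give (5). ∎

## B. Example: One Entry Suffices in Scenario 4

The graph has the directed edges

$$X_1^{(1)}\to X_2^{(1)}\to X_3^{(1)}\to R_1,\qquad R_3\to R_2\to R_1,\qquad X_1^{(1)}\to R_2,\qquad X_1^{(1)}\to R_3\leftarrow X_2^{(1)},$$

and the bidirected edges $X_1^{(1)}\leftrightarrow X_3^{(1)}$ and $X_2^{(1)}\leftrightarrow R_3\leftrightarrow R_1$. It has colluding paths, so $\kappa\ge1$.

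Let $p$ and $q$ have the same follow-up law under $\mathcal T_1$. They agree on patterns of size at most one. Put $A=V\setminus\{R_1\}$. The districts of $\mathcal G_A$ are $\{X_1^{(1)},X_3^{(1)}\}$, $\{X_2^{(1)},R_3\}$ and $\{R_2\}$. Apply Lemma 3 with $N=\{1\}$ to $M=\{1,2\}$ and to $M=\{1,3\}$. Every relevant district has $J_D=\{1\}$, so $p$ and $q$ agree on both patterns.

It follows that $p^A$ and $q^A$ agree except possibly on $\{2,3\}$. By (4), their ratio there depends only on $x_1$. Following up item 1 gives $p(x_1,R_2=0,R_3=0)$, so the ratio is one and $p^A=q^A$.

After an intervention on $R_2$, the vertex $R_3$ is childless. Summing it out leaves $R_1$ in a district of its own. This gives the Verma constraint

$$\sum_{r_3}\frac{p(x,r_1,r_2,r_3)}{p(r_2\mid x_1,r_3)}=p(x)\,h_p(r_1\mid x_3,r_2)$$

for some kernel $h_p$. Take $r_1=1$ and $r_2=0$, and subtract the same identity for $q$. The terms with $r_3=1$ cancel, leaving

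$$\frac{p_{\{2,3\}}(x)-q_{\{2,3\}}(x)}{p(R_2=0\mid x_1,R_3=0)}=p(x)\,(h_p-h_q)(1\mid x_3,0).$$

The sign of $p_{\{2,3\}}-q_{\{2,3\}}$ is therefore a function of $x_3$, and so lies in $L_{\{2,3\}}$. By Remark 1 the difference vanishes. Since $p^A=q^A$, the laws also agree on $\{1,2,3\}$. ∎

## C. Proofs

We prove Lemmas 1 and 2 before Theorem 2, which uses them.

**Proof of Theorem 1.** Since $p_M^\circ>0$, each summand in (2) is strictly convex in $f(w)$ and tends to infinity as $|f(w)|\to\infty$. The objective therefore has exactly one stationary point on $L_M$, its minimizer. By Remark 1, the objective depends on $p^\circ$ only through the follow-up law.

Put $p_M=\exp\sum_{N\subseteq M}\lambda_N$. Stationarity says that $p_M-p_M^\circ$ is orthogonal to $L_M$. Constants lie in $L_M$, so $p$ has total mass one. By construction $p\in\mathcal I(\mathcal T)$, and by Remark 1 it has the required follow-up law. Any other such law satisfies the same stationarity conditions, so it equals $p$ by induction on $|M|$. ∎

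**Proof of Lemma 1.** Apply (4) with $A=V$. Each term $g_D$ of $\lambda_M$ depends on $x_M$ only through indices in $\mathrm{col}(D)$. If all these sets are in $\mathcal T$, then $\lambda_M\in L_M$, and Theorem 1 gives identification.

Conversely, suppose $M=\mathrm{col}(D)\notin\mathcal T$. Attach the vertices of $D^+\setminus D$ to a bidirected spanning tree of $D$. Apply Lemma 5 to this tree with $T=\emptyset$ and $t=1/2$. Then $\log p_t=\alpha+\beta\prod_{a\in D^+}\sigma_a$ with $\beta\ne0$. Hence $\lambda_M$ is a nonzero multiple of $\prod_{a\in D^+\setminus R}\sigma_a$. This function sums to zero over each $x_i$ with $i\in M$. No member of $\mathcal T$ contains $M$, so $\lambda_M$ is orthogonal to $L_M$ and cannot belong to it. ∎

**Proof of Lemma 2.** Let $T\notin\mathcal T$ be a colluding set, and form the laws $p_t$ of Lemma 5 from a colluding tree for $T$. They differ only on patterns $M\supseteq T$. Any $T'\in\mathcal T$ omits some $i\in T$, and $X_i^{(1)}\in S$. Summing over $x_{M\setminus T'}$, which includes $x_i$, removes the term in $t$. So the distinct laws $p_t$ all have the same follow-up law. ∎

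**Proof of Theorem 2.** Each nonempty $C_k$ is a colluding set, by Lemma 4 with $B=\{R_k\}$. A self-censoring edge is a colluding tree for $\{k\}$. Part 1 now follows from Lemma 2.

In a DAG, $\mathrm{col}(\{R_k\})=\bar C_k$, and $\mathrm{col}(D)$ is empty for the other districts. Lemma 1 therefore gives the sufficiency in part 3 and the second case of part 2. The bounds on $\kappa$ follow from this and part 1.

Now let $\mathcal G$ be longitudinal and assume (3). We identify the law of $(O,X^{(1)}_{\le k},R_{\le k})$ by induction on $k$. For $k=0$ it is observed.

The factorization gives $X_k^{(1)}\perp\!\!\!\perp R_{<k}\mid O,X^{(1)}_{<k}$. So $p(x_k\mid o,x_{<k})$ can be computed among the records with $R_{<k}=1$. If $k$ is self-censored, we use $\{k\}\in\mathcal T$. Otherwise the independence extends to $R_k$, and we also condition on $R_k=1$. With the induction hypothesis, this identifies the law of $(O,X^{(1)}_{\le k},R_{<k})$.

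Let $J=\{j<k:X_j^{(1)}\in\mathrm{pa}(R_k)\}\setminus C_k$. The indicators $R_J$ precede $R_k$ and are not its parents, so

$$p(R_k=1\mid\mathrm{pa}(R_k))=\frac{p(R_k=1,\ R_J=1,\ \mathrm{pa}(R_k))}{p(R_J=1,\ \mathrm{pa}(R_k))}.$$

The denominator has just been identified. In the numerator, the items in $J\cup\{k\}$ are observed, and those in $C_k\in\mathcal T$ can be recovered together. This completes the induction. ∎

**Proof of Theorem 3.** Necessity is Lemma 2. For sufficiency, let $i\in\mathrm{col}(D)$. If $R_i$ were in $D$, then $X_i^{(1)}$ would reach $R_i$ by at most one directed edge followed by a bidirected path in $D$. This would be a self-censoring path. Hence $R_i\in\mathrm{pa}(D)\setminus D$. By Lemma 4, each nonempty $\mathrm{col}(D)$ is a colluding set, and Lemma 1 applies. ∎

**Proof of Theorem 4.** The lower bound is Lemma 2. For the upper bound, suppose that $p\ne q$ have the same follow-up law under $\mathcal T_{\ell+b+1}$. Let $M$ be a minimal pattern with $p_M\ne q_M$. Complete cases are observed, so $M\ne\emptyset$.

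Let $M_0$ be the set of $i\in M$ for which $R_i$ is childless. If $M_0$ is empty, put $N=\emptyset$. Otherwise choose $m\in M_0$ and put $N=M_0\setminus\{m\}$. In both cases $A=V\setminus R_N$ is ancestral. Let $D$ be a relevant district of $\mathcal G_A$. We show that $|J_D|\le\ell+b+1$, which contradicts Lemma 3.

*Step 1. For every $j\in M$, the indicator $R_j$ lies in $D$ or is a parent or sibling of a vertex of $D$.*

For $j\notin N$ this is the definition of relevance. Let $j\in N$. Since $R_m\in D^+$ is childless, it lies in $D$. Apply Lemma 3 with $N\setminus\{j\}$ in place of $N$. As $p_M\ne q_M$, some district of $\mathcal G_{A\cup\{R_j\}}$ is relevant. Both $R_m$ and $R_j$ are childless, so both lie in that district. Thus a bidirected path joins $R_m$ to $R_j$, with all its vertices except $R_j$ in $A$. The vertex before $R_j$ on this path lies in $D$.

*Step 2. Counting.*

By Step 1 and Lemma 4, the set $\{j\in J_D:R_j\notin D\}$ is empty or colluding. It has at most $\ell$ elements.

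It remains to count the $j\in J_D$ with $R_j\in D$. If $|D|=1$, there is at most one. Otherwise $D$ lies in a district $D'$ of $\mathcal G$ with at least two vertices, and each such $j$ is in $\mathrm{col}(D')$. Since $j\notin N$, either $j=m$ or $R_j$ has a child. There are thus at most $b+1$ such indices. ∎

**Proof of Theorem 5.**

*Part 1.* Take a complete DAG in which $X^{(1)}$ precedes $R$. The last indicator has $K-1$ colluders. A colluding tree for two or more items is a star whose centre is another indicator, so $\ell=K-1$. The model contains every positive law. In particular, it contains the laws (5) with $S=X^{(1)}$ and $T=\{1,\dots,K\}$, which $\mathcal T_{K-1}$ cannot distinguish. Hence $\kappa=K$.

*Part 2.* Take three blocks $I,I',I''$ of $n$ items each, and pair each $i\in I$ with an item $i'\in I'$. The edges are as follows.

- The variables $X^{(1)}_{I''}$ form a complete DAG.
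- The indicators $R_I$ form a bidirected clique, and $R_i$ has parents $X_i^{(1)}$ and $X^{(1)}_{I''}$.
- The indicator $R_{i'}$ has parents $R_I$, $X_i^{(1)}$ and $X^{(1)}_{I''}$.
- The indicators $R_{I''}$ form a complete DAG, and each also has parents $X_I^{(1)}$ and $R_{I'}$.

The only district with $|\mathrm{col}(D)|\ge2$ is $D=R_I$, where $\mathrm{col}(D)=I$. This gives $b=n$. A colluding tree for a set $T$ with $|T|\ge2$ would have its non-leaves in this district, with $T\subseteq I$. For $i\in T$, the vertex $X_i^{(1)}$ could attach only to $R_i$, which is a leaf. Hence $\ell=1$.

We construct two laws that $\mathcal T_{n-1}$ cannot distinguish. Write $r,r',r''$ for the values of the three blocks of indicators. Let $X_I^{(1)}$ be uniform on pairs $(u,v)\in\{0,1\}^n\times\{0,1\}^n$, with $X_i^{(1)}=(u_i,v_i)$. Let $y\in\{0,1\}^n$ be the value of $X^{(1)}_{I''}$. The isolated variables $X^{(1)}_{I'}$ are uniform and are omitted. We write $|\cdot|$ for Hamming weight.

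*Kernels for $R_I$.* Let a hidden vector $Z$ be uniform on the odd vectors with probability $1-\varepsilon$, and uniform on the even vectors otherwise. Let $\mu_0(r\mid v)$ be the law of $v\oplus Z$. Put

$$\mu_1=\mu_0+\tau\,\mathbb 1\{r=0\},\qquad\tau=2^{1-n}\sqrt\varepsilon .$$

The kernel $\mu_1/(1+\tau)$ is generated by adding a hidden coin that forces $R_I=0$. At $r=0$, the ratio $\mu_1/\mu_0$ equals $1+\sqrt\varepsilon/(1-\varepsilon)$ for odd $v$, and $1+1/\sqrt\varepsilon$ for even $v$.

*Kernels for $R_{I'}$.* Let $\nu_0$ be uniform. Let $\nu_1=\nu_0$ when $r\ne0$. When $r=0$, let $\nu_1$ set $r'_i=u_i$ with probability $1-\gamma$, independently over $i$, where $\gamma=2^{-n-1}$. At $r=0$, the ratio $\nu_1/\nu_0$ exceeds one if $r'=u$, and otherwise lies in $[(2\gamma)^n,1/2]$.

It follows that $\mu_1\nu_1-\mu_0\nu_0=\mathbb 1\{r=0\}\,\delta(u,v,r')$ for some function $\delta$. For small $\varepsilon$, this function is positive when $u=r'$ and has sign $(-1)^{|v|}$ otherwise. The function

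$$z(u,v,r')=2(-1)^{|v|}\,\mathbb 1\{u\ne r'\}+(-1)^{|u\oplus r'|}$$

has the same signs, and it sums to zero over each coordinate $(u_i,v_i)$.

*Kernel for $R_{I''}$.* Put $\omega(r''\mid u,v,r')=\eta z/\delta$ for every $r''\ne0$, and give the remaining mass to $r''=0$. For small $\eta>0$ this is a positive kernel.

*The two laws.* With $e=|y|\bmod2$, define

$$p\propto\mu_e\,\nu_e\,\omega,\qquad q\propto\mu_{1-e}\,\nu_{1-e}\,\omega .$$

The two normalizing constants are equal. Both laws lie in $\mathcal M(\mathcal G)$, since the total mass of $\mu_0$ or $\mu_1$ can be absorbed into the law of $y$. Their difference is a nonzero multiple of $(-1)^{|y|}\,\mathbb 1\{r=0\}\,\delta\,\omega$.

Suppose $r=0$ and at most $n-1$ entries are recovered. If $r''\ne0$, then $\delta\omega=\eta z$, and summing over an unrecovered item of $I$ gives zero. If $r''=0$, summing over an unrecovered item of $I''$ gives zero. So $p$ and $q$ have the same follow-up law, and $\kappa\ge n$.

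*Part 3.* The indicators of $\mathcal G_H$ are childless. In a colluding tree for $T$ with more than one edge, the non-leaves therefore form a connected set $B$ of indicators, and $R_T$ consists of neighbours of $B$ outside $B$. Conversely, every such $T$ is colluding by Lemma 4. A subtree of $H$ extends to a spanning tree with at least as many leaves, and the non-leaves of a spanning tree form a nonempty connected set. This proves the formula for $\ell$.

Now let $H$ be a tree. Suppose two laws have the same follow-up law under $\mathcal T_\ell$, and let $M$ be a minimal pattern on which they differ. Then $|M|>\ell$. The argument of Step 1 in the proof of Theorem 4 applies with every choice of $m\in M$. It shows that the path in $H$ between two members of $M$ avoids the other members. So $M$ is the leaf set of the subtree that it spans, which gives the contradiction $|M|\le\ell$.

*Part 4.* We reduce from Set Cover (Karp, 1972). Take two disjoint copies of an instance with optimum $k\ge1$. Let $H$ have one vertex for each set and one for each element. Join all pairs of set vertices, and join each element to the sets that contain it.

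A cover of both copies is a connected dominating set of $H$. Conversely, a connected dominating set cannot be a single element vertex. So each element, whether inside or outside it, is adjacent to one of its set vertices, and these form a cover. The smallest connected dominating set therefore has size $2k$.

The non-leaves of a spanning tree form a connected dominating set, and the complement of any connected dominating set consists of leaves of some spanning tree. By part 3, $\ell(\mathcal G_H)=K-2k$. Theorem 4 gives $\kappa(\mathcal G_H)\in\{K-2k,\,K-2k+1\}$, which determines $k$. ∎
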